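# Variance-Aware Rademacher Bounds from a Rescaled Martingale

Claude

*Autonomous unpublished manuscript*

*"Simplify, simplify." — H. D. Thoreau, Walden*

We present a short, self-contained proof of the variance-aware deviation bound behind Bavarian, the betweenness centrality algorithm of Cousins, Wohlgemuth, and Riondato. The proof keeps every constant of the original. The known argument imports Bousquet's inequality, the concentration of self-bounding functions, and a tail bound for Monte-Carlo Rademacher averages. We obtain all the required estimates from one martingale lemma, using Jensen's inequality and one-variable calculus. The main idea is to multiply the variables not yet revealed by a constant. This gives Bousquet's inequality in a few lines, without the entropy method. We also sharpen the bound and reprove the sample-complexity theorem for Bavarian without VC-dimension or chaining.

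**Additional Key Words and Phrases:** Bousquet's inequality, Betweenness centrality, Martingales, Rademacher averages

## 1 INTRODUCTION

The Betweenness Centrality (BC) of a vertex is the probability that a random Shortest Path (SP) goes through it. On large graphs it is estimated by sampling, and one needs a computable bound on the largest estimation error. Cousins et al. [5] give such a bound in terms of a Monte-Carlo Rademacher average and an empirical variance. Their main theorem [5, Thm. 3.1] holds for general families of $[0,1]$-valued functions. The correctness of Bavarian [5, Thm. 5.1] is a special case.

Their proof is a union bound over five events, and its difficulty lies in the concentration inequalities quoted for those events. The deepest is Bousquet's form of Talagrand's inequality. Its standard proof tensorizes entropy, derives a modified logarithmic Sobolev inequality, and integrates a differential inequality. Simpler substitutes with worse constants do not give the theorem, because the constants determine the error that the algorithm reports.

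**Contributions.** We keep the five events and replace the machinery behind them.

- One rescaling argument (Lemma 4.2) controls four of the events, and a two-point computation (Lemma 4.3) controls the fifth. Both rest on the same variant of the Doob martingale (Lemma 4.1).
- We deduce the main theorem at full strength (Sect. 5). The proof quotes no concentration result other than Markov's inequality.
- As by-products, we lower the constant in the sample-complexity theorem [5, Thm. 5.2] from 262 to 15, and we remove two terms from the main bound (Sect. 5.1).

The by-products are proved in App. A.1. The main proof does not use them.

## 2 RELATED WORK

The decomposition into five events is that of Cousins et al. [5], who bound them using results of Bousquet [3], Boucheron et al. [1], and Cousins and Riondato [4]. Pellegrina [14] studies the same quantities through self-bounding functions. The closest subsequent work is by Pellegrina and Vandin [15]. They prove a bound of the same form, and derive the tail bound implied by our Lemma 4.3 from a concentration inequality on the hypercube [15, Thm. 4.1]. They also give a sufficient sample size in terms of the average SP length.

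Talagrand [18] proved the first variance-aware concentration inequality for general suprema of bounded empirical processes. Ledoux [6] introduced the entropy method for this problem, Massart [10] obtained explicit constants, and Bousquet [3] obtained those needed here. The book [2] covers this development. The streamlined proofs of Ledoux [7] and Panchenko [13] do not give Bousquet's constants.

Several of our ingredients are borrowed. Lemma 4.1 combines the martingale proof of the bounded differences inequality [12] with Lindeberg's device of replacing one variable at a time. Its use, and especially the quadratic penalty in Lemma 4.3, is close in spirit to the infimum-convolution method of Maurey [11] and Samson [17]. Marchina [8, 9] applies the ordinary Doob martingale and comparison inequalities to suprema. Placing an increment between a centered variable and 1, as we do in Step 1 of Sect. 5, is part of Bousquet's argument, and the resulting second-moment estimate is classical [2, Ch. 11]. The step we have not found in earlier work is the rescaling in Lemma 4.2, which turns this estimate directly into an exponential bound.

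## 3 PRELIMINARIES

### 3.1 Bounding the Supremum Deviation

Let $\mathcal F$ be a family of measurable functions from a domain $\mathcal D$ to $[0,1]$. We adopt the usual convention that $\mathcal F$ is countable, so that suprema are measurable. Let $\mathcal S=(x_1,\dots,x_m)$ be an i.i.d. sample from a distribution $\pi$. Let $\lambda_{ij}$, for $i\le m$ and $j\le k$, be independent uniform signs, independent of $\mathcal S$. The *supremum deviation*, the *Monte-Carlo empirical Rademacher average*, and the *empirical wimpy variance* are

$$
\mathsf{SD}\doteq\sup_{f\in\mathcal F}\Big|\frac1m\sum_i f(x_i)-\mathbb E_\pi f\Big|,\qquad
\hat{\mathsf R}\doteq\frac1k\sum_j\sup_{f\in\mathcal F}\frac1m\sum_i\lambda_{ij}f(x_i),\qquad
\beta\doteq\sup_{f\in\mathcal F}\frac1m\sum_i f(x_i)^2 .
$$

**Theorem 3.1 ([5, Thm. 3.1]).** *For $\eta\in(0,1)$, put $L\doteq\ln(5/\eta)$ and*

$$
\begin{aligned}
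\gamma&\doteq\beta+\frac{2L}{3m}+\sqrt{\frac{L^2}{3m^2}+\frac{2\beta L}{m}}, &
\rho&\doteq\hat{\mathsf R}+\frac{2L}{3km}+\sqrt{\frac{4\beta L}{km}},\\
r&\doteq\rho+\frac{L}{3m}+\sqrt{\frac{L^2}{12m^2}+\frac{\rho L}{m}}, &
\varepsilon&\doteq2r+\frac{L}{3m}+\sqrt{\frac{2(\gamma+4r)L}{m}} .
\end{aligned}
$$

*With probability at least $1-\eta$, we have $\rho\ge0$ (so that $r$ and $\varepsilon$ are defined) and $\mathsf{SD}<\varepsilon$.*

### 3.2 Elementary Facts

Let $\varphi(t)\doteq e^t-1-t\ge 0$. The ratio $\varphi(t)/t^2=\int_0^1(1-s)e^{st}\,ds$ is increasing, and $\varphi$ is convex with $\varphi(0)=0$. These two properties give, respectively,

$$
\varphi(tx)\le\varphi(t)\,x^2\quad(t>0,\ x\le1),\qquad
\varphi(tx)\le\varphi(t)\,x\quad(t\in\mathbb R,\ 0\le x\le1). \tag{1}
$$

We also have

$$
\varphi(t)\le\frac{t^2}{2(1-t/3)}\qquad(t<3), \tag{2}
$$

because $t^2/2-(1-t/3)\varphi(t)$ vanishes at 0 together with its derivative, and has second derivative $(1-(1-t)e^t)/3\ge0$.

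**Fact 1.** *Let $\nu,L>0$ and $c>-\sqrt{\nu/(2L)}$. If $\ln\mathbb Ee^{tW}\le\frac{\nu t^2}{2(1-ct)}$ for all $t>0$ with $ct<1$, then*

$$\Pr\big(W\ge\sqrt{2\nu L}+cL\big)\le e^{-L}.$$

*Proof.* Put $q=\sqrt{\nu/(2L)}$ and $t=1/(q+c)$. Then $1-ct=qt>0$, so $\ln \mathbb Ee^{tW}\le tqL$. The threshold equals $(2q+c)L$, and Markov's inequality bounds the probability by $e^{tqL-t(2q+c)L}=e^{-L}$. ∎

## 4 EXPONENTIAL MOMENTS BY REPLACEMENT

In this section, vectors lie in $\mathbb R^{\mathcal F}$ with $\mathcal F$ finite. We write $\max u$ for the largest coordinate of $u$, and $u^2$ for its coordinatewise square. The symbols $\sigma,\sigma_1,\sigma_2,\dots$ denote fresh independent uniform signs. An *$i$-section* of a function of $m$ vectors is obtained by fixing all arguments except the $i$-th.

**Lemma 4.1 (Replacement).** *Let $U_1,\dots,U_m,Y_1,\dots,Y_m$ be independent bounded random vectors, let $\Phi$ be a continuous real function of $m$ vectors, and let $\kappa\in\mathbb R$. Suppose that, for every $i$ and every $i$-section $g$ of $\Phi$,*

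$$\ln\mathbb Ee^{g(U_i)}\le\mathbb Eg(Y_i)+\kappa .$$

*Then $\ln\mathbb Ee^{\Phi(U_1,\dots,U_m)}\le\mathbb E\Phi(Y_1,\dots,Y_m)+m\kappa$.*

*Proof.* Let

$$M_i=\mathbb E[\Phi(U_1,\dots,U_i,Y_{i+1},\dots,Y_m)\mid U_1,\dots,U_i].$$

Fix $U_1,\dots,U_{i-1}$. The difference $M_i-M_{i-1}$ is the average over $Y_{i+1},\dots,Y_m$ of $g(U_i)-\mathbb E_{Y_i}g(Y_i)$, where $g=\Phi(U_1,\dots,U_{i-1},\,\cdot\,,Y_{i+1},\dots,Y_m)$. Jensen's inequality for this average and the hypothesis give $\mathbb E_{U_i}e^{M_i-M_{i-1}}\le e^\kappa$. Hence $\mathbb Ee^{M_i}\le e^\kappa\,\mathbb Ee^{M_{i-1}}$, and so $\mathbb Ee^{M_m}\le e^{M_0+m\kappa}$. ∎

Only the distribution of $Y_i$ matters, so we specify it by writing $Y_i\sim\cdots$. The choice $Y_i\sim U_i$ gives the ordinary Doob martingale. We take $Y_i\sim\theta U_i$ instead.

**Lemma 4.2 (Rescaling).** *Let $U_1,\dots,U_m$ be independent bounded random vectors. Let $Z=H(U_1,\dots,U_m)$, where $H$ is a real convex function with $H(\theta u_1,\dots,\theta u_m)=\theta H(u_1,\dots,u_m)$ for $\theta\ge0$. Call $D=h(U_i)-h(0)$ an increment whenever $h$ is an $i$-section of $H$.*

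*(i) If every increment satisfies $D\le1$ and $\mathbb ED^2\le2\,\mathbb ED+v$, then*

$$\ln\mathbb Ee^{t(Z-\mathbb EZ)}\le(2\,\mathbb EZ+mv)\,\varphi(t)\qquad(t>0).$$

*(ii) If every increment satisfies $0\le D\le1$, then*

$$\ln\mathbb Ee^{t(Z-\mathbb EZ)}\le\varphi(t)\,\mathbb EZ\qquad(t<0).$$

*Proof.* Put $(\alpha,\kappa)=(2,v\varphi(t))$ in case (i), and $(\alpha,\kappa)=(1,0)$ in case (ii). By (1), in both cases

$$\mathbb E\varphi(tD)\le\alpha\varphi(t)\,\mathbb ED+\kappa.$$

Let $\theta=1+\alpha\varphi(t)/t$. In case (i), $t>0$ and $\theta\ge1$. In case (ii), $t<0$ and $\theta=(e^t-1)/t\in(0,1)$.

The function $s\mapsto h(sU_i)-h(0)$ is convex, vanishes at 0, and equals $D$ at 1. Its value at $\theta$ is therefore at least $\theta D$ in case (i), and at most $\theta D$ in case (ii). Using $\ln x\le x-1$ and the sign of $t$, we get in both cases

$$
\ln\mathbb Ee^{tD}\le t\,\mathbb ED+\mathbb E\varphi(tD)\le t\theta\,\mathbb ED+\kappa\le t\,\mathbb E[h(\theta U_i)-h(0)]+\kappa .
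$$

Adding $th(0)$ to both sides gives the hypothesis of Lemma 4.1 for $\Phi=tH$ and $Y_i\sim\theta U_i$. By homogeneity,

$$\ln\mathbb Ee^{tZ}\le t\theta\,\mathbb EZ+m\kappa=t\,\mathbb EZ+\alpha\varphi(t)\,\mathbb EZ+m\kappa. \qquad ∎$$

For the Monte-Carlo error we shift the variables instead of rescaling them.

**Lemma 4.3.** *Let $u_1,\dots,u_m$ be fixed non-negative vectors, and let $T=\max\sum_i\sigma_iu_i$. Then*

$$\ln\mathbb Ee^{t(\mathbb ET-T)}\le t^2\max\sum_iu_i^2\qquad(t>0).$$

*Proof.* Replacing $u_i$ by $tu_i$, we may assume $t=1$. Fix vectors $a$ and $u\ge0$, and let $f$ be a coordinate attaining $\max(a+u-u^2)$. Put $q=\max(a-u)$ and $y=\max\{a_f+u_f,\,q\}$. Then $y\le\max(a+u)$ and $0\le y-q\le2u_f$. Since $\cosh x\le e^{x^2/2}$,

$$
\mathbb Ee^{-\max(a+\sigma u)}\le\frac{e^{-y}+e^{-q}}2=e^{-(y+q)/2}\cosh\frac{y-q}2\le e^{-(y-u_f^2+q)/2}\le e^{-\mathbb E\max(a+\sigma u-u^2)} .
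$$

The last step uses $y-u_f^2\ge\max(a+u-u^2)$ and $q\ge\max(a-u-u^2)$. Thus Lemma 4.1 applies to $\Phi(z_1,\dots,z_m)=-\max\sum_i z_i$, with $U_i=\sigma_iu_i$, $Y_i\sim\sigma_iu_i-u_i^2$, and $\kappa=0$. It gives

$$\ln\mathbb Ee^{-T}\le-\mathbb E\max\sum_i(\sigma_iu_i-u_i^2)\le-\mathbb ET+\max\sum_iu_i^2. \qquad ∎$$

## 5 THE BAVARIAN GUARANTEE

Let $X_i\doteq(f(x_i))_{f\in\mathcal F}$ and $\mu\doteq\mathbb EX_i$. Table 1 defines the unnormalized quantities used in the proof.

*Table 1. Notation for the proof.*

| Symbol | Definition | Role |
|---|---|---|
| $Z_\pm$ | $\max\big(\pm\sum_i(X_i-\mu)\big)$ | $m\,\mathsf{SD}=\max\{Z_+,Z_-\}$ |
| $B$ | $\max\sum_iX_i^2$ | $m\beta=B$ |
| $T_j$ | $\max\sum_i\lambda_{ij}X_i$ | $m\hat{\mathsf R}=\frac1k\sum_jT_j$ |
| $A$ | $\mathbb E[T_1\mid\mathcal S]\ge0$ | $m$ times the empirical Rademacher average |
| $v$ | $\sup_f\operatorname{Var}f(x_1)$ | largest variance |

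*Proof of Thm. 3.1.* In Steps 1–3 we assume that $\mathcal F$ is finite.

**Step 1: the deviations.** Take $H(u_1,\dots,u_m)=\max\sum_iu_i$ and $U_i=\pm(X_i-\mu)$. An increment has the form $D=\max(a+U_i)-\max a$ for a fixed vector $a$. Choose a coordinate at which $a$ is largest, and let $\xi$ be that coordinate of $U_i$. Then $\xi\le D\le1$, so

$$D^2-\xi^2=(D-\xi)(D+\xi)\le2(D-\xi).$$

Since $\mathbb E\xi=0$ and $\mathbb E\xi^2\le v$, we have $\mathbb ED^2\le2\,\mathbb ED+v$. Lemma 4.2(i) now gives Bousquet's inequality:

$$\ln\mathbb Ee^{t(Z_\pm-\mathbb EZ_\pm)}\le(2\,\mathbb EZ_\pm+mv)\,\varphi(t)\qquad(t>0). \tag{3}$$

**Step 2: the empirical quantities.** With the same $H$ we have $B=H(X_1^2,\dots,X_m^2)$, and the increments $\max(a+X_i^2)-\max a$ lie in $[0,1]$.

The variable $2A=2\,\mathbb E_\sigma\max\sum_i\sigma_iX_i$ is also a convex, positively homogeneous function of $X_1,\dots,X_m$. Its increments are averages, over the signs other than $\sigma_i$, of expressions

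$$\max(a+X_i)+\max(a-X_i)-2\max a .$$

These are non-negative by convexity. They are at most 1 because $\max(a+X_i)\le\max a+1$ and $\max(a-X_i)\le\max a$. By Lemma 4.2(ii),

$$\ln\mathbb Ee^{t(\mathbb EW-W)}\le\varphi(-t)\,\mathbb EW\qquad(t>0,\ W\in\{B,2A\}). \tag{4}$$

Given $\mathcal S$, the $T_j$ are independent, so Lemma 4.3 yields

$$\ln\mathbb E\big[e^{t\sum_j(A-T_j)}\,\big|\,\mathcal S\big]\le kBt^2\qquad(t>0). \tag{5}$$

**Step 3: the means.** Let $(X_i')$ be an independent copy of $(X_i)$. Jensen's inequality and the symmetry of $X_i-X_i'$ give

$$
mv\le\mathbb EB,\qquad
\mathbb EZ_\pm\le\mathbb E\max\sum_i(X_i-X_i')=\mathbb E\max\sum_i\sigma_i(X_i-X_i')\le2\,\mathbb EA . \tag{6}
$$

For countable $\mathcal F$, read $\max$ as $\sup$. Inequalities (3)–(6) extend to this case by bounded convergence along finite subfamilies increasing to $\mathcal F$.

**Step 4: the union bound.** For $z\ge0$, define the increasing function

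$$\psi(z)\doteq\Big(\sqrt{L/2}+\sqrt{z+L/6}\Big)^2=z+\frac{2L}3+\sqrt{\frac{L^2}3+2zL}.$$

We claim that each of the following five inequalities fails with probability at most $e^{-L}=\eta/5$:

$$Z_\pm<2\,\mathbb EA+\sqrt{2(mv+4\,\mathbb EA)L}+L/3, \tag{7}$$

$$\mathbb EW\le\psi(W)\qquad(W\in\{B,2A\}), \tag{8}$$

$$A\le m\hat{\mathsf R}+\sqrt{4BL/k}. \tag{9}$$

For (7), combine (2), (3), and (6), and apply Fact 1 to $Z_\pm-2\,\mathbb EA$ with $\nu=mv+4\,\mathbb EA$ and $c=1/3$. If $\nu=0$, then $Z_\pm=0$ almost surely and (7) is trivial.

Inequality (8) is trivial if $\mathbb EW\le L/2$. Otherwise, (2) and (4) allow us to apply Fact 1 to $\mathbb EW-W$ with $\nu=\mathbb EW$ and $c=-1/3$. Except with probability $e^{-L}$, we get $\mathbb EW-W<\sqrt{2L\,\mathbb EW}-L/3$. This says that $(\sqrt{\mathbb EW}-\sqrt{L/2})^2<W+L/6$, which implies (8).

For (9), condition on $\mathcal S$ and use (5) and Fact 1 with $\nu=2kB$ and $c=0$. If $B=0$, both sides of (9) vanish.

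With probability at least $1-\eta$, all five inequalities hold. Then (9) gives $0\le A\le m\rho$, and (6) and (8) give

$$mv\le\mathbb EB\le\psi(B)=m\gamma,\qquad 2\,\mathbb EA\le\psi(2A)\le\psi(2m\rho)=2mr .$$

Substituting in (7) yields $Z_\pm<m\varepsilon$. ∎

Since (7) involves $v$ itself, one may replace $\gamma$ by its minimum with any known upper bound on $v$, such as $1/4$. This covers the variant in [5, footnote 2].

### 5.1 Consequences and Extensions

Let $G=(V,E)$ be a graph. Draw an ordered pair of distinct vertices uniformly, and then a uniform SP $p$ from the first to the second. Let $\mathsf{int}(p)$ be the set of its internal vertices, taken to be empty if there is no such path. The BC of $w$ is $\mathsf b(w)=\Pr(w\in\mathsf{int}(p))$.

The three estimators of [5] are sample means $\tilde{\mathsf b}(w)$ of functions $f_w$. For $\mathsf{rk}$, $f_w$ is the indicator of $w\in\mathsf{int}(p)$. For $\mathsf{ab}$ and $\mathsf{bp}$, it is the conditional expectation of this indicator given the pair and given the first vertex, respectively. In each case $f_w$ takes values in $[0,1]$ and has mean $\mathsf b(w)$, so Thm. 3.1 applies to $\mathcal F=\{f_w:w\in V\}$.

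**Corollary 5.1 ([5, Thm. 5.1]).** *For each estimator, $\max_{w}|\tilde{\mathsf b}(w)-\mathsf b(w)|<\varepsilon$ with probability at least $1-\eta$.*

The *vertex-diameter* $\mathsf{vd}(G)$ is the largest number of vertices on an SP. We assume it is at least 3, as otherwise every $f_w$ vanishes. Cousins et al. prove the next theorem with $C=262$, using the VC-dimension bounds of Riondato and Kornaropoulos [16], Haussler's packing bound, and Dudley's integral. Our proof counts paths and computes moments.

**Theorem 5.2 (cf. [5, Thm. 5.2]).** *Suppose that either*

*(a) $d\ge\lfloor\log_2(\mathsf{vd}(G)-2)\rfloor+1$ and $C=2$; or*

*(b) $G$ is undirected with at most one SP between any two vertices, $d=3$, and $C=15$.*

*Let $\bar\varepsilon,\eta\in(0,1)$. For each estimator, $\mathsf{SD}<\bar\varepsilon$ with probability at least $1-\eta$ whenever*

$$m\ge\frac1{\bar\varepsilon^2}\Big(2\sqrt{Cd}+\sqrt{\tfrac12\ln\tfrac2\eta}\Big)^2 .$$

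A different choice of $Y_i$ in Lemma 4.1 sharpens the main bound.

**Theorem 5.3.** *Theorem 3.1 remains true if the term $4r$ is deleted from $\varepsilon$ and the term $2L/(3km)$ is deleted from $\rho$.*

The second deletion is due to Pellegrina and Vandin [15]. The first uses $\mathbb EB$ as the variance factor, as Talagrand [18] does with unspecified constants (see also [17]).

## 6 CONCLUSIONS

The guarantee of Bavarian follows, with its exact constants, from one martingale lemma. For the suprema involved, the second moment of an increment is controlled by its mean, and convexity lets us absorb that cost by rescaling the remaining variables. Lemma 4.2 requires convexity and homogeneity, so it does not replace the general theory of self-bounding functions. It does cover the two such functions that the theorem needs.

## A ADDITIONAL MATERIALS

### A.1 Missing Proofs

The proof of Thm. 5.2 uses three textbook facts.

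- *Hoeffding's lemma.* If $\xi$ takes values in an interval of length 1, then $\ln\mathbb Ee^{t(\xi-\mathbb E\xi)}\le t^2/8$.
- *Moments of signs.* For integers $j\ge1$, $\mathbb E(\sigma_1+\dots+\sigma_N)^{2j}\le(2j-1)!!\,N^j\le(jN)^j$.
- *Doob's inequality.* $\big\|\max_{n\le N}|\sigma_1+\dots+\sigma_n|\big\|_4\le\frac43\|\sigma_1+\dots+\sigma_N\|_4$.

*Proof of Thm. 5.2.* For fixed $a$, the variable $\max(a\pm X_i)$ ranges in an interval of length 1. Hoeffding's lemma and Lemma 4.1 with $Y_i\sim U_i$ give $\ln\mathbb Ee^{t(Z_\pm-\mathbb EZ_\pm)}\le mt^2/8$. By Fact 1, with probability at least $1-\eta$, both signs satisfy

$$Z_\pm<\mathbb EZ_\pm+\sqrt{(m/2)\ln(2/\eta)}.$$

It remains to prove $\mathbb EZ_\pm\le2\sqrt{Cdm}$. The vectors $X_i$ for $\mathsf{ab}$ and $\mathsf{bp}$ are conditional expectations of those for $\mathsf{rk}$, so by Jensen's inequality we need only treat $\mathsf{rk}$. By (6), it suffices to show $A\le\sqrt{Cdm}$ for every fixed sample $p_1,\dots,p_m$. Put

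$$I_w=\{i:w\in\mathsf{int}(p_i)\},\qquad N_w=|I_w|,\qquad S_w=\sum_{i\in I_w}\sigma_i,$$

so that $A=\mathbb E\max_wS_w$.

*Case (a).* We may assume that $d$ equals its integer lower bound. Every path has fewer than $2^d$ internal vertices, so $\sum_wN_w\le2^dm$. Since also $N_w\le m$,

$$A^{2d}\le\sum_w\mathbb ES_w^{2d}\le d^dm^{d-1}\sum_wN_w\le(2dm)^d .$$

*Case (b).* A vertex $w$ is internal to $N_w$ of the paths. Hence, with empty maxima equal to 0,

$$\max_wS_w^4\le\sum_{i=1}^m\ \max_{w\in\mathsf{int}(p_i)}\frac{S_w^4}{N_w}. \tag{10}$$

Fix $i$. By uniqueness, two SPs that share two vertices also share the segment between them. Thus each $\mathsf{int}(p_j)$ meets $\mathsf{int}(p_i)$ in an interval, possibly empty. Walk along $p_i$, opening and closing the nonempty intervals one at a time, and call the set of open intervals after a step a *state*. There are at most $2m$ states, and the last is empty. Every $I_w$ with $w\in\mathsf{int}(p_i)$ occurs as a state.

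Cover the nonempty states greedily by disjoint blocks: the first uncovered nonempty state, of size $N$ say, starts a block of $\lceil N/2\rceil$ consecutive states. Every state in this block has size at least $N/2$, so the block ends before the walk does.

Within the block, the sum of signs over a state equals the initial sum of $N$ signs, plus a partial sum over the intervals opened, minus a partial sum over the intervals closed. Each of these two sequences has at most $N/2$ distinct signs, in a fixed order. The largest absolute sum in the block therefore has $L^4$ norm at most

$$3^{1/4}\Big(\sqrt N+2\cdot\tfrac43\sqrt{N/2}\Big)\le3^{5/4}\sqrt N .$$

The block thus contributes at most $243N^2/(N/2)\le972\lceil N/2\rceil$ to the expectation of the $i$-th term of (10). The block lengths sum to at most $2m$, so that expectation is at most $1944m$. Summing over $i$ gives $A^4\le1944m^2\le(45m)^2=(Cdm)^2$. ∎

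*Proof of Thm. 5.3.* Inequality (9) does not involve the term $2L/(3km)$. To delete $4r$, it suffices to prove

$$\ln\mathbb Ee^{t(Z_\pm-\mathbb EZ_\pm)}\le\varphi(t)\,\mathbb EB\qquad(t>0), \tag{11}$$

since Step 4 then runs with $\mathbb EB$ in place of $mv+4\,\mathbb EA$ in (7).

We apply Lemma 4.1 to $\Phi(u_1,\dots,u_m)=t\max(\sum_iu_i\mp m\mu)$ and $U_i=\pm X_i$. Up to an additive constant, a section is $u\mapsto t\max(a+u)$ with $\max a=0$. Let $D=\max(a\pm X_i)\le1$. By (1),

$$\ln\mathbb Ee^{tD}\le\mathbb E[tD+\varphi(t)D^2].$$

For the minus sign, choose $f$ with $a_f=0$. Then $-f(x_i)\le D\le0$, so $\mathbb ED^2\le\mathbb E_\pi f^2\le\mathbb EB/m$. Lemma 4.1 with $Y_i\sim U_i$ and $\kappa=\varphi(t)\,\mathbb EB/m$ gives (11).

For the plus sign, let $f$ be a coordinate attaining $D$. Then $0\le D=a_f+f(x_i)\le f(x_i)$, so

$$tD+\varphi(t)D^2\le t\max\Big(a+X_i+\frac{\varphi(t)}tX_i^2\Big).$$

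Lemma 4.1 applies with $Y_i\sim X_i+\frac{\varphi(t)}tX_i^2$ and $\kappa=0$. Since $\mathbb E\Phi(Y_1,\dots,Y_m)\le t\,\mathbb EZ_++\varphi(t)\,\mathbb EB$, this gives (11). ∎
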